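# Mixing-time bounds for consensus with arbitrary monotone measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the speed of the protocol $\dot x=-Lf(x)$ on a fixed graph, where each agent has a scalar state and its own nondecreasing measurement function. No continuity, strict monotonicity or slope bound is assumed. On a connected undirected graph, the largest disagreement between measurements at time $t$ is at most $C\,t_{\rm mix}R/t$. Here $t_{\rm mix}$ is the mixing time of the linear protocol, $R$ is the largest range covered by a state up to time $t$, and $C$ is an absolute constant. Among bounds uniform in the measurement functions, this is optimal up to a constant on every such graph. On a digraph with a spanning tree and maximal in-degree $d$, the bound holds with $d\,t_{\rm mix}^2$ in place of $t_{\rm mix}$. If the digraph is not strongly connected, countably many hyperplanes of initial states are excluded. Examples show that neither the square nor the exclusion can be dropped in general. We deduce settling times for networks with nonidentical quantizers.

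## 1. Introduction

The linear consensus protocol
$$\dot x=-Lx, \tag{1}$$
where $L$ is a graph Laplacian, converges whenever the graph contains a spanning tree (Olfati-Saber and Murray (2004), Ren and Beard (2005)). Its speed is described by the mixing time $t_{\rm mix}$, the time needed to halve $\max_i x_i-\min_i x_i$ from the worst initial state. When sensors are biased, saturated or quantized, (1) is replaced by
$$\dot x=-Lf(x),\qquad f(x)=[f_1(x_1),\dots,f_n(x_n)]^\top, \tag{2}$$
with nondecreasing functions $f_i$. The same system allocates a resource among agents with convex costs, the $f_i$ being marginal costs (Cherukuri and Cortés (2015)).

Liu et al. (2015) studied (2) for a common, strictly increasing function with jumps. Wei et al. (2017) removed strict monotonicity. Under a sign condition at infinity, they proved that all Filippov solutions approach the set on which the measurements can agree. Their result covers nonidentical $f_i$ on strongly connected graphs and identical $f_i$ on graphs with a spanning tree. It gives no rate, and they left the case of nonidentical $f_i$ with a spanning tree open.

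Known rates either restrict the nonlinearity or lose a factor depending on the number of agents. For the uniform quantizer, Ceragioli et al. (2011) bounded the time to reach a graph-dependent neighborhood of consensus, and Frasca (2012) gave a settling time exponential in $n$. On undirected graphs (2) is a convex gradient flow. The regularization estimate of Brézis (1973) then bounds the disagreement by a multiple of $\|x(0)-x^*\|_2/(\lambda_2t)$, where $x^*$ is an equilibrium and $\lambda_2$ is the spectral gap. This gives the time scale $\sqrt n/\lambda_2$, whereas $t_{\rm mix}=O(\log n/\lambda_2)$. System (2) is also a generalized porous medium equation. For power nonlinearities, smoothing estimates have been derived from properties of the linear operator by Bonforte and Endal (2022) and, on infinite graphs, by Bianchi et al. (2026).

We ask whether the speed of (1) alone controls the speed of (2), for all monotone measurements at once. Let $D(x)$ be the smallest spread of a measurement vector compatible with $x$. For continuous $f_i$ this is $\max_i f_i(x_i)-\min_i f_i(x_i)$. Let $R(t)$ be the largest range covered by a state during $[0,t]$.

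Our first contribution is the estimate
$$D(x(t))\le C\,t_{\rm mix}\,R(t)/t \tag{3}$$
for every solution on every connected undirected graph. The constant is independent of $n$, of the weights and of the $f_i$. In this sense, linear measurements are the slowest monotone measurements up to an absolute factor.

Our second contribution concerns digraphs with a spanning tree. There (3) holds with $d\,t_{\rm mix}^2$ in place of $t_{\rm mix}$, where $d$ is the maximal in-degree, and the square is attained on a family of directed rings. If the graph is not strongly connected, we exclude a countable union of hyperplanes of initial states. This also addresses the open case of Wei et al. (2017): bounded solutions starting off those hyperplanes approach agreement, while solutions starting on them can oscillate forever.

For linear $f_i$, (3) says that shortening the holding times of a reversible Markov chain cannot slow its mixing by more than a constant. That case follows from the hitting-time descriptions of mixing by Aldous (1982), Oliveira (2012) and Peres and Sousi (2015). Our proof borrows from Basu et al. (2017) the idea of using a maximal inequality to find nodes that behave well throughout a time interval. Our maximal inequality rests on the subharmonicity of maximal functions, which Carneiro and Svaiter (2013) exploited for the heat flow; see also Bortz et al. (2019). Time integration of the equation and $\ell^1$ contraction are standard tools for nonlinear diffusion (Vázquez (2007)).

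Section 2 fixes notation. Section 3 proves the two estimates and their sharpness. Section 4 treats quantizers, and Section 5 concludes.

## 2. Preliminaries

Let $\mathcal G$ be a weighted digraph on $\mathcal I=\{1,\dots,n\}$, $n\ge2$. The weight $a_{ij}\ge0$ is positive when agent $i$ receives information from agent $j\neq i$. Put
$$(Lv)_i=\sum_j a_{ij}(v_i-v_j),\qquad d=\max_i\sum_j a_{ij}.$$
Products, maxima and inequalities of vectors are componentwise, and a scalar is identified with a constant vector. We write $v_+=\max(v,0)$ and $\operatorname{osc}v=\max_iv_i-\min_iv_i$. The indicator vector of a set $S$ is $1_S$. The definition of $L$ gives
$$(Lv_+)_i\le (Lv)_i\ \text{ if }v_i\ge0,\qquad (Lv_+)_i\le0\ \text{ if }v_i\le0. \tag{4}$$

A *root* is a node from which information can reach all nodes. We always assume that a root exists, that is, $\mathcal G$ contains a spanning tree. The following facts are standard.

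- The roots form a strongly connected subgraph and receive information only from roots.
- The kernel of $L$ consists of the constant vectors.
- There is a unique probability vector $w$ with $w^\top L=0$. It is positive exactly on the roots.
- The principal submatrix $L_F$ of $L$ on the non-roots has a nonnegative inverse.

We write $\langle v\rangle=w^\top v$ and $w(S)=\langle1_S\rangle$.

The graph is *reversible* if it is strongly connected and $w_ia_{ij}=w_ja_{ji}$ for all $i,j$. Connected undirected graphs are reversible. For a reversible graph,
$$Q(v,v'):=\langle v'\,Lv\rangle=\frac12\sum_{i,j}w_ia_{ij}(v_i-v_j)(v_i'-v_j')$$
is symmetric, and we put $Q(v)=Q(v,v)$.

Taking maxima over nonconstant $v$, define
$$\delta(t)=\max_v\frac{\operatorname{osc}(e^{-tL}v)}{\operatorname{osc}v},\qquad t_{\rm mix}=\min\{t:\delta(t)\le\tfrac12\},\qquad \tau=\max_v\frac{\operatorname{osc}v}{\operatorname{osc}(Lv)}.$$
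The number $\delta(t)$ is the largest total variation distance between two rows of $e^{-tL}$. It is continuous, nonincreasing and submultiplicative in $t$.

**Lemma 2.1.**

(i) $1/(2d)\le\tau\le2t_{\rm mix}$.

(ii) If $\langle g\rangle=0$, there is a unique $h$ with $Lh=g$ and $\min_i h_i=0$. It satisfies $h\le\tau\operatorname{osc}g$.

(iii) If $\mathcal G$ is reversible, then $\langle(v-\langle v\rangle)^2\rangle\le\tau Q(v)$.

*Proof.* The lower bound in (i) follows from $\operatorname{osc}(Lv)\le2d\operatorname{osc}v$. The identity $v-\langle v\rangle=\int_0^\infty e^{-tL}Lv\,dt$ gives $\tau\le\int_0^\infty\delta\le2t_{\rm mix}$. Part (ii) holds because the range of $L$ is $\{g:\langle g\rangle=0\}$. For (iii), inserting an eigenvector in the definition of $\tau$ shows that every nonzero eigenvalue of $L$ is at least $1/\tau$. ∎

For a nondecreasing $f_i$, the Filippov set-valued map is $\mathcal F[f_i](\xi)=[f_i(\xi^-),f_i(\xi^+)]$. A *solution* of (2) is a locally absolutely continuous function $x$ such that, for almost every $t$,
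$$\dot x(t)=-Ly(t)\quad\text{for some }y(t)\text{ with }y_i(t)\in\mathcal F[f_i](x_i(t)),\ i\in\mathcal I. \tag{5}$$
This includes all Filippov and Krasovskii solutions. The quantity $\langle x(t)\rangle$ is conserved. We repeatedly use that two absolutely continuous functions have equal derivatives almost everywhere on the set where they coincide.

## 3. Convergence Rates under Nonlinear Measurements

Define
$$M(x)=\max_if_i(x_i^-),\qquad m(x)=\min_if_i(x_i^+),\qquad D(x)=(M(x)-m(x))_+.$$
The set $\mathcal D=\{x:D(x)=0\}$ consists of the states at which the intervals $\mathcal F[f_i](x_i)$ have a common point. It is the agreement set of Wei et al. (2017). For a solution $x$, put
$$R(t)=\max_i\max_{s,s'\in[0,t]}|x_i(s)-x_i(s')|.$$

Let $\mathcal N$ be the set of sums $\sum_{i\text{ root}}w_i\xi_i$ in which each $\xi_i$ is a discontinuity of $f_i$. This set is countable, and it is empty if some root has a continuous measurement function.

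**Assumption 3.1.** Each $f_i:\mathbb R\to\mathbb R$ is nondecreasing. Moreover, $\mathcal G$ is strongly connected or $\langle x(0)\rangle\notin\mathcal N$.

Let $f_i^\varepsilon(\xi)=(f_i*\rho_\varepsilon)(\xi)+\varepsilon\xi$, where $\rho_\varepsilon$ is a smooth probability density supported in $(-\varepsilon,\varepsilon)$.

**Lemma 3.2.** Under Assumption 3.1 the following hold.

(i) The solution from $x(0)$ is unique and exists for all $t\ge0$.

(ii) If $\dot x^\varepsilon=-Lf^\varepsilon(x^\varepsilon)$ and $x^\varepsilon(0)\to x(0)$, then $x^\varepsilon\to x$ locally uniformly, and
$$D(x(t))\le\liminf_{\varepsilon\to0}\operatorname{osc}f^\varepsilon(x^\varepsilon(t)).$$

(iii) $M(x(t))$ is nonincreasing and $m(x(t))$ is nondecreasing. If the $f_i$ are identical, then $R(t)\le\operatorname{osc}x(0)$.

*Proof.* Let $x,x'$ be solutions with the same initial state, and put $v=y-y'$. Almost everywhere,
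$$\frac d{dt}(x-x')_+\le-Lv_+. \tag{6}$$
Indeed, $x_i>x_i'$ implies $v_i\ge0$, and $x_i<x_i'$ implies $v_i\le0$, so (4) applies. Almost everywhere on $\{x_i=x_i'\}$, the $i$th derivative in (6) equals both $0$ and $-(Lv)_i$, so (4) applies with either sign of $v_i$.

Multiplying (6) by $w^\top$, and then exchanging the solutions, shows that their root components coincide. Suppose there are non-roots. At the roots $Lv=0$ almost everywhere, so $v$ is constant across the roots. Since $\langle x(t)\rangle\notin\mathcal N$, some root is at a continuity point, and hence this constant is zero. Multiplying the remaining rows of (6) by the positive vector $\mathbf 1^\top L_F^{-1}$ now proves uniqueness.

Each $f_i^\varepsilon$ is an increasing diffeomorphism of $\mathbb R$. The vector $y^\varepsilon=f^\varepsilon(x^\varepsilon)$ satisfies $\dot y_i^\varepsilon=-(f_i^\varepsilon)'(x_i^\varepsilon)(Ly^\varepsilon)_i$. Its maximum is therefore nonincreasing and its minimum nondecreasing. Thus the $x^\varepsilon$ exist globally and are uniformly Lipschitz.

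Any sequence $\varepsilon\to0$ has a subsequence along which $x^\varepsilon\to\tilde x$ locally uniformly and $y^\varepsilon$ converges weak-$*$. At every time,
$$f_i(\tilde x_i^-)\le\liminf y_i^\varepsilon\le\limsup y_i^\varepsilon\le f_i(\tilde x_i^+). \tag{7}$$
Hence $\tilde x$ satisfies (5). Together with uniqueness, this proves (i) and (ii).

Choose $x^\varepsilon(0)=x(0)-\varepsilon$. Then $y_i^\varepsilon(0)\to f_i(x_i(0)^-)$, and (7) gives $M(x(t))\le M(x(0))$. The argument can be restarted at any time, and $m$ is treated symmetrically. For identical functions, the bounds on $y^\varepsilon$ keep $x^\varepsilon$ between its initial minimum and maximum. ∎

Our object of study is the best constant that is valid for all measurement functions:
$$\Theta(L)=\inf\{\theta:\ tD(x(t))\le\theta R(t)\text{ for all }t>0\text{ and all }f,\,x(0)\text{ satisfying Assumption 3.1}\}.$$
Taking $f_i(\xi)=\xi$, $t=t_{\rm mix}$ and an initial state that attains $\delta(t_{\rm mix})=1/2$ gives
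$$\Theta(L)\ge t_{\rm mix}/2. \tag{8}$$

For the upper bounds we use *normalized solutions*. These are solutions of
$$\dot x=-Ly,\qquad x_i=\beta_i(y_i),\qquad y(0)\in[0,1]^n, \tag{9}$$
where each $\beta_i:\mathbb R\to\mathbb R$ is smooth, $\beta_i'>0$ and $\beta_i(1)-\beta_i(0)\le1$. As above, $\max_iy_i$ is nonincreasing and $\min_iy_i$ is nondecreasing. The system is cooperative, so ordered initial states give ordered solutions. The *equilibrium level* is the unique $c\in[0,1]$ with $\langle\beta(c)\rangle=\langle x(0)\rangle$.

**Lemma 3.3.** Suppose that every normalized solution with $c\le1/2$ satisfies $\max_iy_i(T)\le0.95$. Then $\Theta(L)\le20T$.

*Proof.* The symmetry $(x,y)\mapsto(-x,1-y)$ shows that every normalized solution satisfies $\operatorname{osc}y(T)\le0.95$.

By Lemma 3.2(ii), it suffices to treat the smooth functions $f_i^\varepsilon$. Fix $t$ and $R'>R(t)$. Modify the inverse $\beta_i$ of $f_i^\varepsilon$ outside $y_i([0,t])$, keeping it smooth with positive derivative, so that $\sup\beta_i-\inf\beta_i\le R'$. This does not change the solution on $[0,t]$.

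Suppose $\operatorname{osc}y(s)\le\omega$. Shift $y$ and divide it by $\omega$, divide $x$ by $R'$, and measure time from $s$ in units of $R'/\omega$. The result is a normalized solution, so $\operatorname{osc}y(s+TR'/\omega)\le0.95\,\omega$.

We may assume $\operatorname{osc}y(0)>0$. Put $\omega_k=0.95^k\operatorname{osc}y(0)$, $s_0=0$ and $s_{k+1}=s_k+TR'/\omega_k$. Then $\operatorname{osc}y(s_k)\le\omega_k$ and $s_{k+1}\le20TR'/\omega_k$. Choosing $k$ with $s_k\le t<s_{k+1}$ gives $t\operatorname{osc}y(t)\le20TR'$. ∎

The next lemma controls time averages. The main difficulty afterwards is to exclude short peaks that move from agent to agent.

**Lemma 3.4.** For a normalized solution with equilibrium level $c$, there is a function $u$ with
$$Lu=\beta(c)-x,\qquad \dot u=y-c,\qquad \min_iu_i(0)=0,\qquad u(t)\le2\tau.$$
Moreover, for all $i$ and $0\le s\le s'$,
$$\int_s^{s'}y_i\,dt\le c(s'-s)+2\tau. \tag{10}$$

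*Proof.* The entries of $\beta(c)-x(0)$ lie in $[-1,1]$, so Lemma 2.1(ii) provides $u(0)\le2\tau$. Define $u(t)$ by $\dot u=y-c$. This preserves the identity for $Lu$. At a maximal component of $u$ we have $(Lu)_i\ge0$, hence $y_i\le c$ and $\dot u_i\le0$. Thus $\max_iu_i$ is nonincreasing. This gives (10) for $s=0$, and restarting at time $s$ gives the general case. ∎

**Lemma 3.5.** Consider a normalized solution on an interval $[s_0,s_1]$. For a vector $\eta\ge y(s_0)$ and a scalar $a$, put
$$\psi_i(t)=\max\Big\{\eta_i,\max_{[s_0,t]}y_i\Big\},\qquad \varphi_i(t)=\max\Big\{a,\max_{[t,s_1]}y_i\Big\}.$$

(i) Almost everywhere, $\frac d{dt}\beta(\varphi)\le-L\varphi$.

(ii) If $\mathcal G$ is reversible, then
$$\sum_iw_i\int_{\eta_i}^{\psi_i(s_1)}(\sigma-\eta_i)\beta_i'(\sigma)\,d\sigma\le\frac{s_1-s_0}{4}\,Q(\eta). \tag{11}$$

*Proof.* Both $\psi$ and $\varphi$ are Lipschitz. For (i), there are three cases.

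- Almost everywhere on $\{\varphi_i=a\}$, the derivative is zero, and $(L\varphi)_i\le0$.
- Almost everywhere on $\{\varphi_i=y_i\}$, the derivative is $-(Ly)_i$. This is at most $-(L\varphi)_i$, since $y\le\varphi$ with equality at $i$.
- Otherwise $\varphi_i$ is locally constant and equals $y_i(s)$ for some $s\in(t,s_1]$ with $\dot y_i(s)\ge0$. Since $y(s)\le\varphi(t)$ with equality at $i$, we get $-(L\varphi(t))_i\ge-(Ly(s))_i\ge0$.

The last two arguments also give $\frac d{dt}\beta_i(\psi_i)\le-(L\psi)_i$ almost everywhere on $\{\psi_i>\eta_i\}$. In the last case the maximum is now attained at some $s\in(s_0,t)$, where $\dot y_i(s)=0$. Multiplying by $w_i(\psi_i-\eta_i)$ and summing yields
$$\frac d{dt}\sum_iw_i\int_{\eta_i}^{\psi_i}(\sigma-\eta_i)\beta_i'(\sigma)\,d\sigma\le-Q(\psi,\psi-\eta)=\tfrac14Q(\eta)-Q(\psi-\tfrac12\eta).$$
Integration proves (11). ∎

**Theorem 3.6.** Let $\mathcal G$ be a connected undirected graph or, more generally, a reversible graph. For arbitrary nondecreasing $f_1,\dots,f_n$, every solution of (2) satisfies
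$$D(x(t))\le C_1\,t_{\rm mix}\,\frac{R(t)}t,\qquad t>0,$$
where $C_1=3\cdot10^8$. Consequently $t_{\rm mix}/2\le\Theta(L)\le C_1t_{\rm mix}$.

*Proof.* Take a normalized solution with $c\le1/2$, and define
$$F_i(a)=\int_0^a(\sigma-0.6)_+\beta_i'(\sigma)\,d\sigma,\qquad b_i=F_i(0.9)\in(0,0.3],\qquad \bar b=\langle b\rangle.$$
The number $\bar b$ may be arbitrarily small, so all estimates are made relative to it. Steps (i)–(iii) find enough agents whose measurements stay at most $0.9$ for a time $40\tau$. Step (iv) shows that these agents pull down all the others.

*(i) There is $t_1\le80\tau$ with $\langle F(y(t_1))\rangle\le65\bar b$.*

By continuity, choose $\ell\in[0,1]$ so that the solution $(\hat x,\hat y)$ of (9) with $\hat y(0)=\max(y(0),\ell)$ has equilibrium level $0.65$. Then $y\le\hat y\le1$ at all times. Let $u$ be given by Lemma 3.4 for $\hat y$, and put
$$\xi=\hat x-\beta(0.65)=-Lu,\qquad v=(t/20-u)_+,\qquad S(t)=\{i:v_i(t)>0\}.$$
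Consider $H=\langle\xi v\rangle=-Q(u,v)$. Since $v_i$ is the same nonincreasing function of $u_i$ for all $i$, we have $H\ge0$. Also $H(0)=0$, and $S(t)=\mathcal I$ for $t>40\tau$.

Almost everywhere $\dot v=1_S(0.7-\hat y)$. By (4), $Lv\le1_S\xi$. Reversibility and $\hat y\le1$ give
$$\langle\dot\xi v\rangle=\langle v\,L(1-\hat y)\rangle=\langle(1-\hat y)Lv\rangle\le\langle1_S\xi(1-\hat y)\rangle.$$
Therefore
$$\dot H\le\langle1_S\,\xi\,(1.7-2\hat y)\rangle. \tag{12}$$
Let $\mu=\beta(0.9)-\beta(0.65)$ and $\hat r=(\hat x-\beta(0.9))_+$. Checking the cases $\hat y_i\le0.65$, $0.65<\hat y_i\le0.9$ and $\hat y_i>0.9$ shows that
$$\xi(1.7-2\hat y)\le0.4\mu-0.1\hat r.$$
Integrating (12) over $[0,80\tau]$, we obtain
$$0\le32\tau\langle\mu\rangle-0.1\int_{40\tau}^{80\tau}\langle\hat r\rangle\,dt.$$
Thus $\langle\hat r(t_1)\rangle\le8\langle\mu\rangle$ for some $t_1\le80\tau$. The claim follows from $\mu\le20b$ and $F(y)\le b+0.4\hat r$.

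*(ii) We select a time with many low measurements and little dissipation.*

Let $z=(y-0.6)_+$. Then
$$\frac d{dt}\langle F(y)\rangle=-Q(y,z)\le-Q(z),$$
so $\int_{t_1}^\infty Q(z)\,dt\le65\bar b$. Define
$$\phi(t)=\langle b\,1_{\{y(t)\le0.6\}}\rangle/\bar b\in[0,1],$$
and let $J$ be the interval of length $5.2\cdot10^6\tau$ starting at $t_1$. By (10), each $y_i$ has average at most $0.54$ on $J$. Since $y_i\ge0$, it is at most $0.6$ on at least a tenth of $J$. Hence the average of $\phi-4000\tau Q(z)/\bar b$ on $J$ is at least $0.1-0.05$. There is therefore $t_2\in J$ with
$$\phi(t_2)\ge0.05,\qquad Q(z(t_2))\le\frac{\bar b}{4000\tau}. \tag{13}$$

*(iii) We apply the maximal inequality.*

Put $t_3=t_2+40\tau$ and $\eta=\max(y(t_2),0.6)$, so that $Q(\eta)=Q(z(t_2))$. With $\psi$ as in Lemma 3.5 on $[t_2,t_3]$, inequalities (11) and (13) give
$$\sum_iw_i\int_{\eta_i}^{\psi_i(t_3)}(\sigma-\eta_i)\beta_i'(\sigma)\,d\sigma\le\frac{\bar b}{400}. \tag{14}$$
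Define
$$A=\{i:\eta_i=0.6\},\qquad A'=\{i:\eta_i>0.8\},\qquad B=\{i\in A:\psi_i(t_3)\le0.9\},$$
and let $r=(\beta(\psi(t_3))-\beta(0.9))_+\in[0,1]^n$.

For $i\in A\setminus B$, the integral in (14) is at least $b_i$. Together with (13), this gives
$$0.3\,w(B)\ge\langle b1_B\rangle\ge(0.05-0.0025)\bar b,$$
so $w(A)\ge w(B)\ge\bar b/7$.

For $i\notin A'$, the integral in (14) is at least $0.1r_i$. Hence $\langle r1_{\mathcal I\setminus A'}\rangle\le\bar b/40$.

On at least one of the sets $A$ and $A'$, every $\eta_i$ differs from $\langle\eta\rangle$ by at least $0.1$. Lemma 2.1(iii) and (13) give
$$0.01\min\{w(A),w(A')\}\le\bar b/4000.$$
Since $w(A)\ge\bar b/7$, this forces $w(A')\le\bar b/40$. We conclude that
$$\langle r\rangle\le\bar b/20<w(B). \tag{15}$$

*(iv) All measurements fall to at most $0.95$.*

Take $\varphi$ from Lemma 3.5 on $[t_2,t_3]$ with $a=0.9$, and put
$$U=\int_{t_2}^{t_3}(\varphi-0.9)\,dt.$$
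Then $U=0$ on $B$, and Lemma 3.5(i) gives
$$LU\le\beta(\varphi(t_2))-\beta(\varphi(t_3))\le r.$$
By (15) and Lemma 2.1(ii), there is $h$ with
$$Lh=r-\frac{\langle r\rangle}{w(B)}1_B,\qquad 0\le h\le2\tau.$$
Thus $L(U-h)\le0$ outside $B$, and $U-h\le0$ on $B$. A positive maximum of $U-h$ would propagate along edges until it reached $B$, which is impossible. So $U\le2\tau$.

Since $\varphi(t)\ge y(t_3)$ on $[t_2,t_3]$, we obtain $40\tau(y(t_3)-0.9)\le2\tau$. This means $y(t_3)\le0.95$.

Finally, $t_3\le5.3\cdot10^6\tau$. Lemmas 3.3 and 2.1(i) give the upper bound, and (8) gives the lower bound. ∎

Reversibility entered through the symmetry of $Q$. For digraphs we use a different argument, which follows the time intervals on which a measurement is high.

**Theorem 3.7.** Let $\mathcal G$ be a digraph containing a spanning tree, and let $f_1,\dots,f_n$ be nondecreasing. Suppose that $\mathcal G$ is strongly connected or $\langle x(0)\rangle\notin\mathcal N$. Then the solution of (2) satisfies
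$$D(x(t))\le C_2\,d\,t_{\rm mix}^2\,\frac{R(t)}t,\qquad t>0,$$
where $C_2=3\cdot10^5$.

*Proof.* Take a normalized solution with $c\le1/2$. Put
$$\Gamma_i=\sum_ja_{ij}(y_j-y_i)^2,\qquad g=y^2-\tfrac9{16},\qquad \kappa=\big(\tfrac34-\langle y\rangle\big)_+.$$
The Cauchy–Schwarz inequality and a direct expansion give
$$(Ly)_i\le\sqrt{d\,\Gamma_i},\qquad (Lg)_i=-2y_i\dot x_i-\Gamma_i. \tag{16}$$
The argument has three steps.

*(i) An auxiliary function controlled by $\Gamma$.*

Let $h(t)$ solve $Lh=y-\langle y\rangle$ with $\min_ih_i=0$. It is continuous in $t$, and $h\le\tau$. Define
$$p=\frac{\kappa}{12d\tau}\Big(y-\frac34-\frac h{16\tau}\Big)_+.$$
Using $d\tau\ge1/2$, we have
$$0\le p\le\tfrac1{32},\qquad p_i=0\ \text{ if }y_i\le\tfrac34,\qquad p_i\ge\frac\kappa{192d\tau}\ \text{ if }y_i\ge\tfrac78. \tag{17}$$
We claim that
$$Lp\le\Gamma. \tag{18}$$
If $p_i=0$, then $(Lp)_i\le0$. If $p_i>0$, then $(Lh)_i=y_i-\langle y\rangle\ge\kappa$, and (4) and (16) give
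$$12d\tau\,(Lp)_i\le\kappa\sqrt{d\,\Gamma_i}-\frac{\kappa^2}{16\tau}\le4d\tau\,\Gamma_i.$$

*(ii) A functional of the trajectory.*

Define
$$P_i(t)=\max_{0\le s\le t\le s'}\Big\{\int_s^{s'}g_i(\sigma)\,d\sigma+\int_t^{s'}p_i(\sigma)\,d\sigma\Big\}.$$
By $y_i^2\le y_i$, (10) and (17), the expression in braces is at most $2\tau-(s'-s)/32$. It vanishes when $s=s'=t$. Hence the maximum is attained, every maximizing pair satisfies $s'-s\le64\tau$, and $P$ is continuous with $0\le P\le2\tau$.

We claim that
$$(LP)_i\le0\quad\text{and}\quad\dot P_i=-p_i\qquad\text{whenever }t>64\tau\text{ and }y_i(t)>\tfrac34. \tag{19}$$
Let $(s,s')$ be a maximizing pair at such a point. Since $g_i(t)>0$ and $t>64\tau$, we have $0<s<t<s'$. The first-order conditions are $g_i(s)=0$ and $g_i(s')+p_i(s')=0$. By (17), they imply $y_i(s)=y_i(s')=3/4$. Consequently
$$\int_s^{s'}y_i\dot x_i=\int_{y_i(s)}^{y_i(s')}a\,\beta_i'(a)\,da=0.$$
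The same pair is feasible in the definition of every $P_j(t)$. Therefore (16) and (18) give
$$(LP)_i\le\int_s^{s'}(Lg)_i+\int_t^{s'}(Lp)_i\le-\int_s^{s'}\Gamma_i+\int_t^{s'}\Gamma_i\le0.$$

For the second assertion, write
$$P_i(t)+\int_0^tp_i=\max_{0\le s\le t\le s'}\Big\{\int_s^{s'}g_i+\int_0^{s'}p_i\Big\}.$$
Suppose that two times exceed $64\tau$ and lie in an interval on which $y_i>3/4$. A maximizing pair for either time encloses that interval, so it is feasible for the other time. The right side is thus locally constant, which proves (19).

*(iii) A maximum principle.*

Let $t_0=65\tau$ and $K(t)=\int_{t_0}^t\kappa$. By (10), $K(t)\ge(t-t_0)/4-2\tau$. The first time $T$ with $K(T)=768d\tau^2$ therefore satisfies
$$T\le3072d\tau^2+73\tau\le3300d\tau^2.$$
On $[t_0,T]$, consider
$$V=y+\frac P{32\tau}+\frac K{6144d\tau^2}.$$
The second term lies in $[0,1/16]$ and the third in $[0,1/8]$. Initially $V(t_0)\le17/16$.

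Suppose that $\max_jV_j(t)>17/16$, and let $i$ be any maximizing index. Then $y_i(t)>7/8$. By (19),
$$0\le(LV)_i\le(Ly)_i,$$
so $\dot y_i\le0$. By (17) and (19),
$$\dot V_i=\dot y_i-\frac{p_i}{32\tau}+\frac\kappa{6144d\tau^2}\le0.$$
The continuous function $\max_jV_j$ thus has a nonpositive right derivative whenever it exceeds $17/16$. Hence it never exceeds that value.

At time $T$ the third term of $V$ equals $1/8$, so $y(T)\le15/16<0.95$. Lemmas 3.3 and 2.1(i) give $\Theta(L)\le66000\,d\tau^2\le C_2\,d\,t_{\rm mix}^2$. ∎

The square is necessary even when all measurements are linear and only one gain differs from the others.

**Proposition 3.8.** For each $n\ge3$ there is a strongly connected digraph with $n$ nodes, $d=1$, $t_{\rm mix}\le22n$ and $\Theta(L)\ge n^2/108$.

*Proof.* Take the directed ring with $a_{i,i-1}=1$ for $i\ge2$ and $a_{1n}=1/n$. From any node, the Markov chain with generator $-L$ reaches node 1 in mean time less than $n$. It therefore reaches node 1 by time $2n$ with probability at least $1/2$. It then remains there until time $2n$ with probability at least $e^{-2}$. Hence $\delta(2n)\le1-e^{-2}/2$, and submultiplicativity gives $\delta(22n)<1/2$.

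Now take $f_1(\xi)=n\xi$ and $f_i(\xi)=\xi$ for $i\ge2$. The measurements satisfy $\dot y_i=y_{i-1}-y_i$, with indices modulo $n$. With $\alpha=2\pi/n$, one solution is
$$y_i(t)=e^{-t(1-\cos\alpha)}\cos(i\alpha-t\sin\alpha).$$
Here $R(t)\le2$. At $t=2/\alpha^2$ we have $\operatorname{osc}y(t)\ge2e^{-1}\cos(\pi/n)\ge e^{-1}$. Thus $\Theta(L)\ge n^2/(4\pi^2e)\ge n^2/108$. ∎

We now return to the case left open by Wei et al. (2017).

**Corollary 3.9.** Let $\mathcal G$ contain a spanning tree and let Assumption 3.1 hold. Then every bounded solution approaches $\mathcal D$, with $D(x(t))=O(1/t)$. The solution is bounded if the $f_i$ are identical, or if each $f_i$ is unbounded above and below.

*Proof.* The rate follows from Theorem 3.7. Since $D$ is lower semicontinuous, all limit points of a bounded solution lie in $\mathcal D$. Both boundedness statements follow from Lemma 3.2(iii). ∎

**Remark 3.10.** The condition $\langle x(0)\rangle\notin\mathcal N$ cannot be dropped. Consider the path $1\to2\to3$ with unit weights, $f_1=\operatorname{sign}$ and $f_2(\xi)=f_3(\xi)=\xi$. These functions satisfy the standing assumption of Wei et al. (2017). The function
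$$x(t)=\big(0,\ \tfrac12(\sin t+\cos t),\ \tfrac12\sin t\big)$$
is a bounded Filippov solution, with $y_1(t)=\cos t\in\mathcal F[f_1](0)$. It has $D(x(t))=|\cos t|/2$ and does not approach $\mathcal D$.

**Remark 3.11.** The factor $1/t$ is optimal for bounds that are uniform in $f$. For any given $t$, the common linear gain $t_{\rm mix}/t$ and the initial state used for (8) give $D(x(t))\ge t_{\rm mix}R(t)/(2t)>0$.

## 4. Applications to nonidentical quantizers

Faster rates follow when the disagreement controls the range of the states, because the estimate can then be restarted. In this section $\Theta=\Theta(L)$. Recall that $\Theta\le C_1t_{\rm mix}$ on reversible graphs and $\Theta\le C_2\,d\,t_{\rm mix}^2$ on all graphs with a spanning tree.

**Corollary 4.1.** Let Assumption 3.1 hold. Suppose that for some $k>0$ and $\Delta\ge0$,
$$\xi'-\xi\le k\big(f_i(\xi'^-)-f_i(\xi^+)+\Delta\big)\qquad\text{for all }i\text{ and all }\xi<\xi'. \tag{20}$$
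Then, for every integer $j\ge0$,
$$D(x(t))\le4^{-j}D(x(0))+\Delta/3\qquad\text{for }t\ge4jk\Theta.$$

*Proof.* By Lemma 3.2(iii) and (20), each state remains after time $s$ in an interval of length at most $k(D(x(s))+\Delta)$. The definition of $\Theta$, applied from time $s$, gives
$$D(x(s+4k\Theta))\le\tfrac14\big(D(x(s))+\Delta\big).$$
Iterate this inequality and use that $D(x(t))$ is nonincreasing. ∎

For $\Delta=0$ this is exponential convergence under a lower slope bound alone. For quantizers it gives a finite settling time.

**Corollary 4.2.** Let Assumption 3.1 hold. Suppose that each $f_i$ takes values in $\Delta\mathbb Z$, where $\Delta>0$, and that all its level sets have length at most $k\Delta$. The thresholds may be nonuniform and may differ between agents. If $x(0)\notin\mathcal D$, then $x(t)\in\mathcal D$ for all
$$t\ge4k\Theta\,\Big\lceil\log_4\frac{2D(x(0))}\Delta\Big\rceil.$$

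*Proof.* The interval $(\xi,\xi')$ meets at most $1+(f_i(\xi'^-)-f_i(\xi^+))/\Delta$ level sets of $f_i$, so (20) holds. At the stated times, Corollary 4.1 gives $D(x(t))\le5\Delta/6$. Since $D$ takes values in $\Delta\mathbb Z$, it is zero. ∎

**Remark 4.3.** Corollary 4.2 applies with $k=1$ to any mixture of the symmetric quantizer $\Delta\lfloor\xi/\Delta+1/2\rfloor$ and the asymmetric quantizer $\Delta\lfloor\xi/\Delta\rfloor$. If logarithmic quantizers or different step sizes are also present, Corollary 3.9 still gives the rate $O(1/t)$ under Assumption 3.1.

## 5. Conclusions

On a fixed connected undirected graph, the best $1/t$ bound valid for all monotone measurements has a constant of the same order as the linear mixing time. On a digraph with a spanning tree, under Assumption 3.1, that constant is at most of order $d\,t_{\rm mix}^2$, and this order is attained on a family of rings. The absolute constants obtained here are large and have not been optimized. We have not determined the order of $\Theta(L)$ for each individual digraph, nor whether the square can be removed when all agents use the same measurement function.
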